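# The Minimax Error Floor of Semi-Supervised Regression on Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian semi-supervised regression on a clustered graph, Bertozzi, Hosseini, Li, Miller and Stuart found that the posterior error decreases with the label noise until it meets a floor set by the coupling between clusters. We ask how much of this floor remains when the prior and the labeled vertices may be chosen freely. Let $\theta$ be the spectral gap within clusters, let $\epsilon$ be the norm of the Laplacian of the edges between them, and put $\delta=\epsilon/\theta-1$. If $\delta<0$, one label per cluster removes the floor. If $\delta=0$, removing it takes $\Theta(\log\log N)$ labels on the worst graph with at most $N$ vertices. If $0<\delta\le1$, it takes $\log\log N+\delta N$ labels, up to a factor $O(\log(2/\delta))$, and over a wide range of smaller budgets the optimal error per vertex has order $\delta$. The lower bounds cover all priors and all active learning rules. The upper bounds rest on an entropy estimate for the set of clusterings that one graph can support.

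## 1. Introduction

Semi-supervised regression (SSR) estimates the class of every vertex of a similarity graph from noisy labels at a few vertices. In its Bayesian form, the graph supplies the prior and the labels supply the likelihood. Bertozzi, Hosseini, Li, Miller and Stuart [1] studied graphs made of well-connected clusters joined by weak edges. For a suitably tuned graph Matérn prior of regularity $\alpha$, they bounded the mean squared posterior error by a graph-dependent multiple of
$$\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\},$$
where $\gamma$ is the noise level and $\epsilon$ is a small coupling parameter. In their experiments the error levels off at the second term as $\gamma\to0$. We call this limiting error the *floor*.

We study how far the floor can be lowered by any method. The answer is governed by the excess of the coupling over the spectral gap of the clusters. The next three subsections discuss earlier work, define the problem and state the results.

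### 1.1. Relevant Literature

The perturbed-cluster model of [1] was used earlier in [2] to prove consistency of probit and one-hot classifiers. Contraction rates for smooth functions on graphs sampled from manifolds appear in [3, 4], and minimax lower bounds under smoothness assumptions in [5]. None of these addresses whether the floor is necessary.

The closest results concern unsupervised clustering. Ling and Strohmer [6] recover a partition by semidefinite programming when every vertex sends weight less than $\theta/4$ to other clusters. Boedihardjo, Deng and Strohmer [7] show that weight less than $\theta/2$ makes the partition the unique minimum ratio cut, and give a four-block example showing that this constant is sharp. Both conditions imply $\epsilon<\theta$. Our treatment of that regime is elementary and close in spirit to [7], and our first example is a high-dimensional analogue of theirs. The coordinate cuts of the hypercube also serve as overlapping communities in [8].

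Our subject is the regime $\epsilon\ge\theta$. There the graph need not determine its clusters, and eigenvector perturbation bounds in terms of $\epsilon/\theta$ are vacuous. Label bounds in terms of the size of the cut [9, 10] do not help either, since the cut may touch every vertex.

We borrow two ideas. Estimating over a finite net, or placing a prior on one, is classical [11, 12]. Limiting the number of sparse cuts through the collision probability of a random walk is due to Arora, Barak and Steurer [13]. Here the walk is built from the cuts themselves.

### 1.2. Problem Setup

Let $G$ have vertex set $Z$ and symmetric weights $w_{ij}\ge0$. Its edges are the pairs of positive weight. For a set $A$ of edges, let $w(A)$ be its total weight and $L_A$ its Laplacian:
$$\langle v,L_Av\rangle=\sum_{\{i,j\}\in A}w_{ij}(v_i-v_j)^2 .$$
For $S\subseteq Z$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. Fix $K\ge2$ and $0<\beta\le1/(K+1)$.

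**Definition 1.1 (Admissible labeling).** Given $\theta>0$ and $\epsilon\ge0$, a map $\ell:Z\to\{1,\dots,K\}$ is *admissible* if the following hold.

- (a) Each *cluster* $S=\ell^{-1}(k)$ has at least $\beta|Z|$ vertices.
- (b) The Laplacian of the subgraph induced on each cluster has second smallest eigenvalue at least $\theta$.
- (c) The set $A$ of edges joining different clusters satisfies $\|L_A\|_2\le\epsilon$.

We write $\mathcal L$ for the set of admissible labelings.

This is the model of [1] with the unnormalized Laplacian and one class per cluster. In [1], $\epsilon$ parametrizes a family of weight matrices $W_0+\epsilon W^{(1)}+\cdots$. Along such a family the norm in (c) is $O(\epsilon)$, and the gaps in (b) converge to those of $W_0$.

Let $U_\ell$ be the matrix whose $i$th column is the coordinate vector $\mathbf e_{\ell(i)}\in\mathbb R^K$. The ground truth is $U^\dagger=U_{\ell^\dagger}$ for an unknown $\ell^\dagger\in\mathcal L$. A *procedure* knows $G$ and all parameters. It selects up to $J$ vertices $z_j$, possibly at random and in the light of earlier answers, and observes
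$$\mathbf y_j=\mathbf e_{\ell^\dagger(z_j)}+\gamma\eta_j,\qquad \eta_j\overset{iid}{\sim}\mathcal N(0,I_K).$$
It returns a probability measure $\mu^Y$, for example a posterior. As in [1], its error is
$$\mathcal I=\mathbb E\,\mathbb E_{U\sim\mu^Y}\|U-U^\dagger\|_F^2 .$$
The *minimax floor* is
$$\mathcal E(N,J)=\sup_G\ \inf_{\text{procedures}}\ \max_{\ell^\dagger\in\mathcal L}\ \limsup_{\gamma\to0}\frac{\mathcal I}{|Z|},$$
where $G$ ranges over graphs with at most $N$ vertices and $\mathcal L\ne\emptyset$. Let $J^*(N)$ be the least $J$ with $\mathcal E(N,J)=0$.

**Problem 1.2.** How do $\mathcal E(N,J)$ and $J^*(N)$ depend on $\epsilon/\theta$?

### 1.3. Main Contributions

Throughout, $\delta=\epsilon/\theta-1\le1$. The letters $c,C$ denote positive constants that depend only on $K$ and $\beta$ unless stated otherwise. At $\delta=0$ we read $e^{-c/\delta}$ and $\delta\log(2/\delta)$ as zero.

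**Main Theorem.** *Let $N\ge C$.*

*(a) If $\delta<0$, then $J^*(N)\le K$.*

*(b) If $\delta\ge0$, then*
$$c\,(\log\log N+\delta N)\le J^*(N)\le C\Big(\log\log N+\delta N\log\frac2\delta\Big).$$
*For $\delta=0$ and $K=2$, exactly $J^*(N)=1+\lceil\log_2\lfloor\log_2N\rfloor\rceil$.*

*(c) If $\delta>0$ and $C(\log\log N+\delta^{-1}+Ne^{-c/\delta})\le J\le c\,\delta N$, then*
$$c\,\delta\le\mathcal E(N,J)\le C\delta .$$

The theorem has the following consequences for the results of [1].

- Posterior consistency does not require $\epsilon\to0$. It can be achieved with very few labels up to and including $\epsilon=\theta$. At any larger fixed ratio, some graphs require a positive fraction of their vertices to be labeled.
- A change of prior replaces the floor $\epsilon^{\min\{1,\alpha\}}$ by $(\epsilon/\theta-1)_+$ per vertex, with a constant independent of the graph. For the budgets in (c), nothing of smaller order is possible.
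- Uniformly random labels attain the upper bound in (c). Hierarchical priors and active learning, both suggested in [1], cannot improve its order.

The range in (c) is nonempty for every small fixed $\delta$ and large $N$. Up to constants, it covers label fractions from $e^{-c/\delta}$ to $\delta$. The results are statistical, and we make no claim that the priors can be computed efficiently.

Section 2 describes the priors. Section 3 proves the upper bounds, using lemmata whose proofs are in Appendix A. Section 4 proves the lower bounds, and Section 5 lists what remains open. Appendix B states the standard results that we use.

## 2. Bayesian Formulation Of SSR

From now on we rescale the weights so that $\theta=1$ and $\epsilon=1+\delta$. In Sections 2 and 3 and in Appendix A, $N=|Z|$. The label budgets obtained there are nondecreasing in $N$, so they apply to all smaller graphs.

### 2.1. The Likelihood

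Whether or not the vertices are chosen sequentially, the likelihood of $U$ is proportional to
$$\exp\Big(-\frac1{2\gamma^2}\sum_j|U\mathbf e_{z_j}-\mathbf y_j|^2\Big).$$

### 2.2. The Prior

Let $\Delta(\ell,\ell')$ be the number of vertices at which $\ell$ and $\ell'$ differ, so that $\|U_\ell-U_{\ell'}\|_F^2=2\Delta(\ell,\ell')$. For $\delta\ge0$ put
$$\omega=96^{-2},\qquad r=4K\delta N/\omega. \tag{2.1}$$
A set of labelings is *$r$-separated* if distinct members are at distance greater than $r$. Fix a maximal $r$-separated set $\mathcal L_r\subseteq\mathcal L$. Every admissible labeling lies within distance $r$ of $\mathcal L_r$.

The *net prior* is uniform on $\{U_\ell:\ell\in\mathcal L_r\}$, and the *full prior* is uniform on $\{U_\ell:\ell\in\mathcal L\}$. Neither uses the labels.

### 2.3. The Posterior

A *mismatch* of $\ell$ is an index $j$ with $\ell(z_j)\neq\ell^\dagger(z_j)$. Fix the vertices $z_j$ and the vectors $\eta_j$, and let $\gamma\to0$. At $U=U_\ell$, the sum in the likelihood tends to twice the number of mismatches. Under either prior, the posterior therefore concentrates on the labelings in its support that have the fewest mismatches. The loss is bounded, so dominated convergence gives
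$$\limsup_{\gamma\to0}\mathcal I\le2\,\mathbb E\Delta^*, \tag{2.2}$$
where $\Delta^*$ is the largest distance from $\ell^\dagger$ to such a labeling.

## 3. Consistency And The Error Floor

A *cluster* will now mean a cluster of any admissible labeling. Let $d_S(i)$ be the total weight of the edges of $\partial S$ at vertex $i$. Every cluster satisfies $\|L_{\partial S}\|_2\le\epsilon$, and hence $d_S(i)\le\epsilon\le2$ for all $i$.

### 3.1. Coupling Below The Gap

We say that $T$ *splits* $S$ if $S\cap T$ and $S\setminus T$ are both nonempty.

**Lemma 3.1.** *Suppose that a cluster $T$ splits a cluster $S$, and let $x=|S\cap T|/|S|$. Then*
$$w(\partial T)\ge x(1-x)|S|,\qquad \min\{x,1-x\}^2\,w(\partial S\cap\partial T)\le\delta\,x(1-x)|S| .$$
*If $\delta=0$, then every vertex of $S$ meets an edge of $\partial T$.*

**Proposition 3.2.** *If $\delta<0$, all admissible labelings have the same clusters $S_1,\dots,S_K$. Give the rows of $U$ independent priors $\mathcal N(0,\sum_k\mathbf 1_{S_k}\mathbf 1_{S_k}^T)$. If each cluster contains a label, then $\mathcal I\le2KN\gamma^2$.*

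*Proof.* The second inequality of Lemma 3.1 cannot hold when $\delta<0$. So no cluster splits another, and the partition is unique.

On a cluster with $n\ge1$ labels, each row of $U$ is a single standard normal variable whose true value $u$ is $0$ or $1$. Its posterior variance is $\gamma^2/(n+\gamma^2)$. Its posterior mean has mean squared error $(n\gamma^2+u^2\gamma^4)/(n+\gamma^2)^2$. Each is at most $\gamma^2$, and we sum over the $KN$ entries. ∎

### 3.2. Two Clusters At The Threshold

When the coupling equals the gap, a graph can have several admissible partitions. For two clusters they must be arranged like the coordinates of a cube.

**Theorem 3.3.** *Let $K=2$, $\delta=0$ and $N\ge4$. There are at most $\log_2N$ admissible partitions. Some set of at most $1+\lceil\log_2\lfloor\log_2N\rfloor\rceil$ labeled vertices gives $\mathcal I\to0$ as $\gamma\to0$ under the full prior, for every $\ell^\dagger\in\mathcal L$.*

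*Proof.* Call the admissible partitions *cuts*, and let $n$ be their number. Given two distinct cuts, each has a cluster that splits a cluster of the other. By Lemma 3.1, no edge crosses two cuts. By (2.2), it suffices to find vertices on which the $2n$ admissible labelings all differ. For $n=1$ any vertex works. For $n=2$, take the endpoints of an edge crossing one of the cuts.

Let $n\ge3$. We claim that every vertex meets an edge of every cut. Suppose that $i$ meets no edge of the cut $\{T,T^c\}$, where $i\notin T$. Let $S_1,S_2$ be the clusters containing $i$ in two other cuts. By Lemma 3.1, $T$ splits neither, so both are disjoint from $T$. We may assume $S_2\not\subseteq S_1$. Then $S_2$ splits $S_1^c$, which contains $T$. Each vertex of $T$ therefore has an edge into $S_2$. That edge crosses two cuts, a contradiction.

Thus from any vertex we can cross any chosen cut without crossing the others. Mark the sides of each cut by $0$ and $1$. All $2^n$ patterns of sides occur at vertices, so $n\le\log_2N$.

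Let $J=1+\lceil\log_2n\rceil$, and assign to the cuts distinct words in $\{0,1\}^J$ that begin with $0$. Since all patterns occur, we can choose $z_1,\dots,z_J$ on which each cut reads its word. These words and their complements are all distinct. ∎

### 3.3. Coupling At Or Above The Gap

Now let $K$ be arbitrary and $0\le\delta\le1$. There may be exponentially many admissible labelings. The next theorem shows that almost all of this multiplicity occurs at distances $O(\delta N)$. Put
$$B=2^{K2^K},\qquad \Lambda=\log\log(N+16)+Ne^{-c/\delta}.$$

**Theorem 3.4.** *Let $\mathcal A\subseteq\mathcal L$ be $r$-separated, with $r$ as in (2.1).*

*(i) If $\mathcal A$ has diameter at most $\omega\beta N$, then $|\mathcal A|\le B$.*

*(ii) In all cases, $\log|\mathcal A|\le C\Lambda$.*

**Theorem 3.5.** *The following hold for every $\ell^\dagger\in\mathcal L$.*

*(i) If $J\ge C\Lambda$ vertices are drawn independently and uniformly, the net prior gives*
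$$\limsup_{\gamma\to0}\mathcal I/N\le C(\delta+1/J).$$

*(ii) There is a sequential rule using at most $C(\log\log(N+16)+\delta N\log(2/\delta))$ labels under which the full prior gives $\mathcal I\to0$ as $\gamma\to0$.*

Two mechanisms lie behind these results. Locally, vertices that could join a cluster $S$ must already have boundary degree close to $\epsilon$. The norm bound allows few such vertices, so $S$ has essentially one way to grow by much more than $\delta N$. Globally, very different clusters that overlap have almost disjoint boundaries. Many such clusters force a large part of the graph to resemble a cube, on which sets with small boundary degrees have low entropy.

The following lemmata make this precise. Write $g_S(i)=\epsilon-d_S(i)$.

**Lemma 3.6.** *Let $S$ be a cluster. Then $g_S>0$ outside $S$, and every $X\subseteq Z\setminus S$ satisfies*
$$\sum_{i\in X}\frac1{g_S(i)}\le|S|+|X|. \tag{3.1}$$
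*If $T$ is a cluster and $F=T\setminus S$, then*
$$\sum_{i\in F}g_S(i)\le\delta|F|+\frac{|F|^2}{|T|}. \tag{3.2}$$

**Lemma 3.7.** *Let $S,T,T'$ be clusters with $|S\triangle T|\le\omega|S|$ and $|S\triangle T'|\le\omega|S|$. Suppose that $F=T\setminus S$ and $F'=T'\setminus S$ each have more than $\delta N/\omega$ vertices. Then $|F'\setminus F|\le|F'|/32$.*

**Lemma 3.8.** *Let $0<a\le1\le b$. Let $\mathcal S$ be a family of vertex sets such that, for all $i\in Z$, all $S\in\mathcal S$ and all $T\in\mathcal S\setminus\{S\}$,*
$$d_S(i)\le2,\qquad w(\partial S)\ge aN,\qquad w(\partial S\cap\partial T)\le b\,\delta N .$$
*Then $\log|\mathcal S|\le C(\log\log(N+16)+Ne^{-c/\delta})$, where $c,C$ depend only on $a,b$.*

#### 3.3.1. Proof of Theorem 3.4

*Part (i).* Fix a base point $\ell\in\mathcal A$. For $\ell'\in\mathcal A$ put
$$F_k(\ell')=\{i:\ell'(i)=k\ne\ell(i)\}.$$
Then
$$\Delta(\ell,\ell')=\sum_k|F_k(\ell')|,\qquad \Delta(\ell',\ell'')\le\sum_k|F_k(\ell')\triangle F_k(\ell'')| .$$
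The *type* of $\ell'$ relative to $\ell$ is the set of $k$ with $|F_k(\ell')|>\delta N/\omega$. There are at most $2^K$ types.

Suppose that $\ell'$ and $\ell''$ have the same type. The diameter bound lets us apply Lemma 3.7, in both directions, to each $k$ in that type. Every other $k$ contributes at most $2\delta N/\omega$. Hence
$$\Delta(\ell',\ell'')\le\tfrac1{32}\big(\Delta(\ell,\ell')+\Delta(\ell,\ell'')\big)+r/2 .$$
Either $\ell'=\ell''$ or $\Delta(\ell',\ell'')>r$, so
$$\Delta(\ell',\ell'')\le\tfrac1{16}\big(\Delta(\ell,\ell')+\Delta(\ell,\ell'')\big). \tag{3.3}$$
In particular, by taking a base point inside it, we can divide any subset of $\mathcal A$ of diameter $D$ into at most $2^K$ sets of diameter at most $D/8$.

Suppose that $|\mathcal A|>B$, and let $m=2^K$. Repeatedly keeping the largest part gives sets $\mathcal A=\mathcal A_0\supseteq\dots\supseteq\mathcal A_m$ with $|\mathcal A_m|>1$. Their diameters satisfy $0<D_{h+1}\le D_h/8$.

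Now take a base point $\ell\in\mathcal A_m$. For each $h=0,\dots,m$, choose $\ell_h\in\mathcal A_h$ with $\Delta(\ell,\ell_h)\ge D_h/2$. Two of these, with indices $h<h'$, have the same type. Put $x=\Delta(\ell,\ell_h)>0$. Then $\Delta(\ell,\ell_{h'})\le x/4$, so $\Delta(\ell_h,\ell_{h'})\ge3x/4$. This contradicts (3.3).

*Part (ii).* Let $\xi=\omega\beta/(2K)$. Choose a maximal family of clusters whose pairwise symmetric differences exceed $\xi N$, and let $R$ be its size. Record each labeling by listing, for each of its $K$ clusters, a member of this family within $\xi N$ of it. Labelings with the same record are within distance $2K\xi N=\omega\beta N$. By (i),
$$|\mathcal A|\le BR^K .$$

Let $q=\lceil2/\beta\rceil$. Among any $q$ clusters, two share at least $N/q^2$ vertices, since otherwise their union would have at least $2N-N/2$ vertices. By the Ramsey bound (B2), there is a subfamily of size $\lfloor R^{1/q}\rfloor$ in which every pair shares that many vertices.

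Take a pair $S,T$ in this subfamily, ordered so that $|S\setminus T|>\xi N/2$. Lemma 3.1 applies with
$$\min\{x,1-x\}\ge x_0:=\min\{q^{-2},\xi/2\}.$$
It gives $w(\partial T)\ge x_0^2\beta N$ and $w(\partial S\cap\partial T)\le\delta N/x_0^2$. Thus at most one member of the subfamily has boundary weight below $x_0^2\beta N$. Discard it, and apply Lemma 3.8 with $a=x_0^2\beta$ and $b=x_0^{-2}$. This yields $\log R\le C\Lambda$. ∎

#### 3.3.2. Proof of Theorem 3.5

Put $\sigma=\omega\beta/2$.

*Part (i).* Choose $\ell_0\in\mathcal L_r$ within distance $r$ of $\ell^\dagger$, and let $x\ge4r/N$. If $\Delta^*>xN$, then one of two events occurs.

- The labeling $\ell_0$ has at least $Jx/2$ mismatches. By (B3), this has probability at most $e^{-Jx/12}$.
- Some net point at distance $yN>xN$ from $\ell^\dagger$ has at most $Jy/2$ mismatches. For each such point, this has probability at most $e^{-Jy/8}$.

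By Theorem 3.4(i), at most $B$ net points lie within distance $\sigma N$ of $\ell^\dagger$. Hence
$$\mathbb P(\Delta^*>xN)\le(B+1)e^{-Jx/12}+|\mathcal L_r|e^{-J\sigma/8}.$$
By Theorem 3.4(ii), the last term is at most $e^{-J\sigma/16}$ once $J\ge C\Lambda$. Integrating over $x\in[0,1]$ gives
$$\mathbb E\Delta^*/N\le4r/N+12(B+1)/J+e^{-J\sigma/16}.$$
The claim follows from (2.2).

*Part (ii).* We give a deterministic rule that identifies $\ell^\dagger$ from exact labels. This is enough, for the following reason. Run the rule on the noisy labels rounded to the nearest $\mathbf e_k$, stopping if the answers fit no admissible labeling. For fixed $\eta_j$ and small $\gamma$, every rounding is correct. Then $\ell^\dagger$ is the only admissible labeling without mismatches, and the argument for (2.2) gives $\mathcal I\to0$.

*Step 1: reduction to $B$ candidates.* Balls of radius $r$ around $\mathcal L_r$ cover $\mathcal L$. Such a ball has one element if $r=0$, at most $(eKN/r)^r$ elements if $0<r\le N$, and at most $K^N$ elements in all cases. Since $e^{-c/\delta}\le\delta/c$, Theorem 3.4(ii) gives
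$$\log|\mathcal L|\le C\big(\log\log(N+16)+\delta N\log(2/\delta)\big).$$
If $|\mathcal L|^2e^{-\sigma n}<1$, a union bound shows that some $n$ vertices distinguish all pairs of admissible labelings at distance greater than $\sigma N$. Query such a set with $n\le C\log|\mathcal L|$.

The labelings consistent with the answers have diameter at most $\sigma N$. Take a maximal $r$-separated subset of them as candidates. There are at most $B$ candidates, and one is within $r$ of $\ell^\dagger$.

*Step 2: reduction to distance $3r$.* While two candidates differ at more than $2r$ vertices, query $\lfloor2r\rfloor+1$ of those vertices. One of the two is wrong at more than $r$ of them, and we discard it. A candidate within $r$ of $\ell^\dagger$ is never discarded. After at most $B(2r+1)$ queries, any survivor $\ell_0$ is within $3r$ of $\ell^\dagger$. If $\delta=0$, we are done.

*Step 3: halving the distance.* Let $\delta>0$, and put
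$$m_j=3r\,2^{-j},\qquad A=4\Big(1+\frac{3r}{\beta\delta N}\Big),\qquad A_j=A(1+2^{-j/2}).$$
By (2.1), $A$ is a constant. Suppose that $\ell_j\in\mathcal L$ is within $m_j$ of $\ell^\dagger$, and let $S^j_k$ be its clusters. Query the previously unqueried vertices of
$$Z_j=\{i:\ g_{S_k^j}(i)\le A_j\delta\ \text{ for some }k\ne\ell_j(i)\}.$$
Let $\ell_{j+1}$ be any admissible labeling within $m_j$ of $\ell_j$ that agrees with the answers on $Z_j$. One exists, because $\ell^\dagger$ qualifies.

Let $\ell'$ be either $\ell_{j+1}$ or $\ell^\dagger$, and let $F=\ell'^{-1}(k)\setminus S_k^j$. By (3.2), the sum of $g_{S^j_k}$ over $F$ is at most $A\delta|F|/4$. So at most a quarter of $F$ lies outside $Z_j$. Summing over $k$, each of $\ell_{j+1}$ and $\ell^\dagger$ differs from $\ell_j$ at no more than $m_j/4$ vertices outside $Z_j$. They agree on $Z_j$, so $\Delta(\ell_{j+1},\ell^\dagger)\le m_{j+1}$. We stop when $m_j<1$, at which point $\ell_j=\ell^\dagger$.

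It remains to count the queries. Applying (3.1) with $X=Z\setminus S$ gives $|Z_j|\le2KA\delta N$.

For a second bound, consider a vertex of $Z_{j+1}\setminus Z_j$. Either $\ell_j$ and $\ell_{j+1}$ differ there, or one of its $K$ boundary degrees has increased by at least $(A_j-A_{j+1})\delta\ge2^{-j/2}\delta$. For clusters $S,S'$, every edge of $\partial S'\setminus\partial S$ has an endpoint in $S\triangle S'$. Therefore
$$\sum_i\big(d_{S'}(i)-d_S(i)\big)_+\le2\,w(\partial S'\setminus\partial S)\le4|S\triangle S'| .$$
It follows that
$$|Z_{j+1}\setminus Z_j|\le m_j+4Km_j2^{j/2}/\delta\le C2^{-j/2}N .$$
Step 3 thus uses at most $CN\sum_{j\ge0}\min\{\delta,2^{-j/2}\}\le C\delta N\log(2/\delta)$ labels. ∎

## 4. Examples And Lower Bounds

Two constructions show that the preceding bounds are sharp in the sense of the Main Theorem.

**Theorem 4.1.** *Let $N\ge2K+2$ and $0\le\delta\le1$.*

*(i) If $J\le\log_2\log_2(N/K)$, then $\mathcal E(N,J)\ge1/(4K)$. If $K=2$ and $2^J<2\lfloor\log_2N\rfloor$, then $\mathcal E(N,J)>0$.*

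*(ii) For every $J$,*
$$\mathcal E(N,J)\ge\frac{\delta}{4(K+1)}-\frac{J+1}{2N}.$$

In each case we bound the error averaged over a finite set of ground truths, uniformly in $\gamma$. By Jensen's inequality, we may replace $\mu^Y$ by its mean. After conditioning on the noise and on its own randomness, a procedure is a deterministic function of the exact classes of the vertices it queries. It therefore suffices to treat deterministic point estimators that see exact labels.

### 4.1. The Hypercube

Let $n=1+\lfloor\log_2(N/K)\rfloor\ge2$. Take the cube $\{0,1\}^n$ together with $K-2$ separate cubes of dimension $n-1$, and give every edge weight $1/2$. This graph has $K2^{n-1}\le N$ vertices.

Split the large cube along any coordinate, and give the halves classes $1$ and $2$ in either order. Give the small cubes classes $3,\dots,K$. Each cluster is a cube with spectral gap $1$. The edges between clusters form a matching, whose Laplacian has norm $1$. We thus have $2n$ admissible labelings, and the squared Frobenius distance between any two is at least $2^n$.

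On these ground truths an estimator has at most $2^J$ outputs. Each output has squared error below $2^n/4$ for at most one of them. The average error per vertex is therefore at least
$$\Big(1-\frac{2^J}{2n}\Big)\frac1{2K}.$$
Since $n\ge\log_2(N/K)$, and $n=\lfloor\log_2N\rfloor$ when $K=2$, this proves (i). ∎

### 4.2. Vertices Shared By Two Clusters

Let $n=\lfloor N/(K+1)\rfloor$ and $m=\lfloor\delta n\rfloor$. Take $K$ cliques of size $n$. Add $m$ vertices, each joined to every vertex of the first two cliques. Give all edges weight $1/n$. This graph has at most $(K+1)n\le N$ vertices.

Give the $k$th clique class $k$, and give each added vertex class $1$ or $2$ arbitrarily. A clique together with $m'$ added vertices has nonzero Laplacian eigenvalues in $\{1,1+m'/n\}$. The edges between clusters form two vertex-disjoint complete bipartite graphs, each with Laplacian norm at most $1+m/n\le1+\delta$. So all $2^m$ labelings are admissible.

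Choose one of them uniformly. Conditional on the answers, every unqueried added vertex has class $1$ or $2$ with equal probability. It contributes at least $1/2$ to the expected squared error, which is therefore at least $(m-J)_+/2$. Since $m\ge\delta N/(2K+2)-1$, this proves (ii). ∎

*Proof of the Main Theorem.* Part (a) follows from Proposition 3.2. The upper bounds in (b) are Theorems 3.3 and 3.5(ii), and the lower bounds follow from Theorem 4.1. Part (c) follows from Theorems 3.5(i) and 4.1(ii). ∎

## 5. Conclusions

For the unnormalized Laplacian with one class per cluster, the floor found in [1] at weak coupling can be removed by changing the prior. An obstruction common to all methods first appears at $\epsilon=\theta$, where $\Theta(\log\log N)$ labels overcome it. Beyond that point, a floor of order $\epsilon/\theta-1$ persists until a comparable fraction of the vertices has been labeled.

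Two quantitative gaps remain. We do not know whether the factor $\log(2/\delta)$ in part (b) is needed. For fixed $\delta$ and $\log\log N\ll J\ll Ne^{-c/\delta}$, our results place the floor only between $c\delta$ and a constant. We also leave open efficient computation, normalized Laplacians, and classes made of several clusters.

## Appendix A. Proof of Lemmata

Definition 1.1(b), applied to an indicator vector, gives the following fact. If $X$ is a subset of a cluster $S$, then the edges between $X$ and $S\setminus X$ have total weight at least
$$|X|\,(1-|X|/|S|). \tag{A.1}$$

### A.1. Proof of Lemma 3.1

Let $v=\mathbf 1_{S\cap T}-x\mathbf 1_S$, so that $|v|^2=x(1-x)|S|$. By (A.1), the edges of $\partial T$ inside $S$ weigh at least $|v|^2$. This is the first inequality.

The vector $v$ changes by $1$ across each of those edges. It changes by at least $\min\{x,1-x\}$ across each edge of $\partial S$. Hence
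$$|v|^2+\min\{x,1-x\}^2\,w(\partial S\cap\partial T)\le\langle v,L_{\partial T}v\rangle\le(1+\delta)|v|^2,$$
which gives the second inequality.

If $\delta=0$, then $v$ maximizes the Rayleigh quotient of $L_{\partial T}$, so $L_{\partial T}v=v$. As $v$ vanishes nowhere on $S$, every vertex of $S$ meets an edge of $\partial T$. ∎

### A.2. Proof of Lemma 3.6

Let $v$ equal $-1$ on $S$ and $h_i$ at each $i\notin S$. The bound $\|L_{\partial S}\|_2\le\epsilon$ gives
$$\sum_{i\notin S}\big(d_S(i)(1+h_i)^2-\epsilon h_i^2\big)\le\epsilon|S| .$$
The left side would be unbounded above if $d_S(i)\ge\epsilon$ for some $i\notin S$. So $g_S>0$ outside $S$. Choosing $h_i=d_S(i)/g_S(i)$ yields
$$\sum_{i\notin S}\frac{d_S(i)}{g_S(i)}\le|S| .$$
Each term is nonnegative and equals $\epsilon/g_S(i)-1\ge1/g_S(i)-1$. This proves (3.1).

Applying (A.1) to $F\subseteq T$ gives $\sum_{i\in F}d_S(i)\ge|F|-|F|^2/|T|$, which is (3.2). ∎

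### A.3. Proof of Lemma 3.7

We have $\delta<\omega|F|/|S|$ and $|T|\ge(1-\omega)|S|$. So (3.2) gives
$$\sum_{i\in F}g_S(i)\le(1+3\omega)\frac{|F|^2}{|S|}.$$
By the Cauchy–Schwarz inequality, every $X\subseteq F$ satisfies
$$\sum_{i\in X}\frac1{g_S(i)}\ge\frac{|S|}{1+3\omega}\Big(\frac{|X|}{|F|}\Big)^2 .$$
The same holds with $F'$ in place of $F$. Apply these bounds to the disjoint sets $F$ and $F'\setminus F$, and compare their sum with (3.1) for $X=F\cup F'$. Since $|F\cup F'|\le2\omega|S|$, we obtain
$$1+\Big(\frac{|F'\setminus F|}{|F'|}\Big)^2\le(1+3\omega)(1+2\omega)\le1+9\omega .$$
Finally, $3\sqrt\omega=1/32$. ∎

### A.4. Proof of Lemma 3.8

Constants in this proof depend only on $a$ and $b$. If $\delta>a/(16b)$, the claim follows from $|\mathcal S|\le2^N$. Otherwise, let $n\ge2$ be any integer with $nb\delta\le a/8$, and put
$$t=\lfloor an/512\rfloor,\qquad m=\lfloor4/a\rfloor+1,\qquad \kappa=a/(8m).$$
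We show that
$$|\mathcal S|\le n\exp(CN2^{-t}). \tag{A.2}$$

*Step 1: the core of $n$ sets.* Take distinct $S_1,\dots,S_n\in\mathcal S$. Call an edge *private* if it lies in exactly one boundary $\partial S_q$, and call $q$ its *color*. The private edges weigh at least
$$n(a-nb\delta)N\ge\tfrac78anN .$$
In the graph of private edges, repeatedly delete any vertex whose current weighted degree is below $an/8$. This removes weight at most $anN/8$. Call the remaining vertex set $V$ the *core*. The private edges inside $V$ weigh at least $\frac34anN$, and they give each vertex of $V$ degree at least $an/8$.

*Step 2: a walk that spreads but rarely crosses a given boundary.* Walk along the private edges inside $V$, choosing each step with probability proportional to its weight. Let $Q$ be the $t$-step transition matrix. For any $S\in\mathcal S$, each step crosses $\partial S$ with conditional probability at most $16/(an)$. Hence, with indicators restricted to $V$,
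$$|(Q\mathbf 1_S)(i)-\mathbf 1_S(i)|\le\frac{16t}{an}\le\frac1{32}\qquad(i\in V,\ S\in\mathcal S). \tag{A.3}$$

We claim that $Q_{ij}\le2^{-t}$. Let $\Gamma$ be the set of colors $q$ for which $S_q$ separates $i$ from $j$. A walk from $i$ to $j$ uses each color in $\Gamma$ an odd number of times, and each other color an even number of times. In particular, we may assume $|\Gamma|\le t$.

Call a step *old* if its color lies in $\Gamma$ or has been used earlier. By parity, at least $t/2$ steps of a walk from $i$ to $j$ are old. Given the past, at most $2t$ colors make the next step old, so it is old with probability at most $32t/(an)\le1/16$. A union bound over the positions of the old steps gives
$$Q_{ij}\le2^t\,16^{-t/2}=2^{-t}.$$
The rows of $Q$ sum to one, so $\|Q\|_F^2\le N2^{-t}$.

*Step 3: few patterns occur on the core.* Consider any members of $\mathcal S$ that pairwise differ at more than $\kappa N/2$ vertices of $V$. By (A.3), their vectors $Q\mathbf 1_S$ are pairwise at distance at least $\frac{15}{16}\sqrt{\kappa N/2}$. For a standard Gaussian vector $\zeta$,
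$$\mathbb E\max_S\langle\zeta,Q\mathbf 1_S\rangle\le\sqrt N\,\mathbb E|Q^T\zeta|\le\sqrt N\,\|Q\|_F\le N2^{-t/2}.$$
By Sudakov's inequality (B1), there are at most $P:=\exp(C_0N2^{-t}/\kappa)$ such members, where $C_0$ is absolute.

Apply this to a maximal such collection within any subfamily of $\mathcal S$, and assign each member of the subfamily to a nearest member of the collection. The largest resulting group contains at least a fraction $1/P$ of the subfamily. Its members pairwise differ at no more than $\kappa N$ vertices of $V$.

*Step 4: successive cores cover new vertices.* Suppose that $|\mathcal S|\ge nP^m$, and start with $\mathcal S_1=\mathcal S$. In round $h=1,\dots,m$, choose $n$ members of $\mathcal S_h$ and form their core $V_h$. Then use Step 3 to pass to a group $\mathcal S_{h+1}\subseteq\mathcal S_h$. The assumption on $|\mathcal S|$ makes all $m$ rounds possible.

Fix a round $h$, and let $\Omega=V_1\cup\dots\cup V_{h-1}$. The sets chosen in this round pairwise differ at no more than $m\kappa N=aN/8$ vertices of $\Omega$.

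For each color $q$, fix another color $q'$. A private edge of color $q$ inside $\Omega$ has an endpoint in $(S_q\triangle S_{q'})\cap\Omega$. Since $d_{S_q}\le2$, such edges weigh at most $aN/4$. All private edges inside $\Omega$ therefore weigh at most $anN/4$.

Consequently, the private edges inside $V_h$ with an endpoint outside $\Omega$ weigh at least $anN/2$. Every vertex has private degree at most $2n$, so
$$|V_h\setminus\Omega|\ge aN/4 .$$
The $m$ cores then cover more than $N$ vertices, which is impossible. This proves (A.2).

*Step 5: choice of $n$.* By (A.2), $\log|\mathcal S|\le\log n+CNe^{-c_1n}$ for some $c_1>0$. Take
$$n=\min\big\{2+\lceil c_1^{-1}\log N\rceil,\ \lfloor a/(8b\delta)\rfloor\big\},$$
where the second entry is infinite if $\delta=0$. Then $\log n\le C\log\log(N+16)$ and $Ne^{-c_1n}\le1+Ne^{-c/\delta}$. ∎

## Appendix B. Summary of Standard Results

**(B1) Sudakov minoration** [14, Theorem 3.18]. There is an absolute constant $C_1$ with the following property. If the points of a finite set $X\subset\mathbb R^d$ are pairwise at distance at least $u$, and $\zeta$ is a standard Gaussian vector, then
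$$u\sqrt{\log|X|}\le C_1\,\mathbb E\max_{x\in X}\langle\zeta,x\rangle .$$

**(B2) The Erdős–Szekeres bound** [15]. A graph with at least $\binom{q+n-2}{q-1}$ vertices has an independent set of size $q$ or a clique of size $n$. In particular, $n^q$ vertices suffice.

**(B3) Chernoff bounds** [16, Chapter 4]. A binomial variable $X$ satisfies $\mathbb P(X\le\frac12\mathbb EX)\le e^{-\mathbb EX/8}$, and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$ for every $\mu\ge\mathbb EX$.

## References

[1] A. L. Bertozzi, B. Hosseini, H. Li, K. Miller and A. M. Stuart, *Posterior consistency of semi-supervised regression on graphs*, arXiv:2007.12809.

[2] F. Hoffmann, B. Hosseini, Z. Ren and A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, arXiv:1906.07658.

[3] D. Sanz-Alonso and R. Yang, *Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective*, arXiv:2008.11809.

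[4] P. Rosa and J. Rousseau, *Nonparametric regression on random geometric graphs sampled from submanifolds*, arXiv:2405.20909.

[5] A. Kirichenko and H. van Zanten, *Minimax lower bounds for function estimation on graphs*, arXiv:1709.06360.

[6] S. Ling and T. Strohmer, *Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering*, arXiv:1806.11429.

[7] M. Boedihardjo, S. Deng and T. Strohmer, *A performance guarantee for spectral clustering*, arXiv:2007.05627.

[8] M. Kapralov, L. Trevisan and W. Wrzos-Kaminska, *Recovering communities in structured random graphs*, arXiv:2601.16910.

[9] J. Kleinberg, *Detecting a network failure*, Proc. FOCS, 2000.

[10] G. Dasarathy, R. Nowak and X. Zhu, *S²: an efficient graph based active learning algorithm with application to nonparametric classification*, Proc. COLT, 2015.

[11] G. M. Benedek and A. Itai, *Learnability with respect to fixed distributions*, Theoret. Comput. Sci. 86 (1991).

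[12] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, *Convergence rates of posterior distributions*, Ann. Statist. 28 (2000).

[13] S. Arora, B. Barak and D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM 62 (2015).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] P. Erdős and G. Szekeres, *A combinatorial problem in geometry*, Compositio Math. 2 (1935).

[16] M. Mitzenmacher and E. Upfal, *Probability and Computing*, 2nd ed., Cambridge University Press, 2017.
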